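\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lnorm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\Pmin}{P_{\min}}

\title{RORATRON Revisited: A Short Proof of Robust Ranking\\ from Corrupted Preference Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Naresh and Tulabandhula showed that a ranking can be learned from low-rank pairwise preferences even when an adversary rewrites a constant fraction of the pairs involving each item. Their proof imports a recovery theorem for robust PCA and a rounding argument for rankings. We give a short proof that needs neither. It consists of an entrywise bound for the truncated SVD, one induction, and a union bound, and it uses only the inequalities of Weyl, Hoeffding and Chernoff. We keep the original corruption level, sample sizes and failure probability, and we obtain the exact ranking in place of an $\epsilon$-accurate one. We also make explicit two things that the original statement needs: transitivity of the preferences, and rules for starting and stopping the robust PCA subroutine.
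\end{abstract}

\section{Introduction}

Language models are aligned using comparisons between candidate responses, and some of those comparisons may be supplied in bad faith. When the honest preferences have low-rank structure, the structure can be used to repair the data before training.

\textbf{\textit{Robust PCA as a solution:}} The algorithm \texttt{RORATRON} of \citet{nguyen} takes logits of the empirical win rates, removes a sparse component by robust PCA (RPCA), and sorts the responses by their number of wins. Their main result, Theorem~1, says that the output misorders at most an $\epsilon$ fraction of the pairs, with probability at least $1-n^{-3}$.

\textbf{\textit{Where the difficulty lies:}} The original proof obtains a Frobenius error bound from the noisy recovery theorem of \citet{netrapalli}. It converts that bound into a ranking guarantee by the argument of \citet{rajkumar}, which in turn uses the approximation guarantee of \citet{coppersmith}. Nearly all the work is inside these three results. The first also assumes that the noise is small compared with the least nonzero singular value of the signal, which the stated sample sizes do not ensure.

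\textbf{\textit{Framing the problem:}} We ask two questions.
\begin{enumerate}[nosep]
\item \label{q:short} Is there a short proof that includes the analysis of the RPCA iteration?
\item \label{q:more} What accuracy do the stated sample sizes actually give?
\end{enumerate}

\textbf{\textit{Our Contributions:}}
\begin{enumerate}
\item \textbf{\textit{A direct proof:}} We bound every entry of a truncated SVD by solving two linear inequalities (Lemma~\ref{lem:svd}). We then show that the remaining corruption stays small relative to the algorithm's own threshold (Lemma~\ref{lem:rpca}). There is no series expansion, symmetrization, eigengap or dual certificate, and no separate treatment of the noiseless case.
\item \textbf{\textit{A stronger conclusion:}} The entrywise error is smaller than the preference margin, so every pair is oriented correctly and no rounding argument is needed. The factor $n^2$ in the second of the original sample sizes can also be reduced to $r^2$, where $r$ is the rank (Theorem~\ref{thm:main}).
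\item \textbf{\textit{A precise statement:}} The original conclusion is false for intransitive preferences (Claim~\ref{claim:cyc}). We prove it for transitive ones, and in general we recover the ranking that the uncorrupted probabilities would give. The original treats RPCA as a replaceable black box. We analyze the iteration it cites, with the start and stop rules specified in Section~\ref{sec:alg}.
\end{enumerate}

\section{Related Work}

\paragraph{Ranking Models:} \citet{rajkumar} introduced preference matrices that have low rank after a link function is applied. This class contains the Bradley--Terry--Luce (BTL) model \citep{bradley}. \citet{agarwal} study adversarial corruption in the BTL model. We know of no proof of the theorem considered here other than that of \citet{nguyen}.

\paragraph{Robust Subspace Recovery:} Convex methods for deterministic sparse corruption were analyzed with dual certificates by \citet{chandra} and \citet{hsu}. The closest work to ours is the analysis of alternating projections (AltProj) by \citet{netrapalli}. The iteration and its thresholds are theirs. So is the plan of alternating an entrywise bound on the low-rank estimate with a support bound on the sparse estimate. They prove the entrywise bound by passing to symmetric matrices, expanding eigenvectors in a series and bounding walks in the corruption graph. Their induction follows the singular values of the unknown matrix. We replace both parts.

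\citet{niranjan} give a short induction when features containing the singular subspaces are known, and they keep their thresholds above a noise floor, as we do. Initializing by deleting the largest entries of each row and column is an idea of \citet{yi}. More recently, \citet{lyu} proved local linear convergence of a related iteration under gap and contraction conditions.

\paragraph{Entrywise Perturbation Bounds:} \citet{fan} bound eigenvector perturbations entrywise under an eigengap. \citet{cape} bound row norms by splitting along the unperturbed subspace and its complement. \citet[Lemma~27]{ge} use the singular vector equations to show that a sparse perturbation preserves incoherence, at a sparsity level that depends on the condition number. Lemma~\ref{lem:svd} draws on the last two ideas. It applies at every truncation rank and involves no gap or condition number, which is what makes the induction short.

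\section{Problem Setting and Solution Approach}

\subsection{Notation}

There are $n\ge2$ responses, and $i$ beats $j$ with probability $P_{ij}=1-P_{ji}\in(0,1)$. Let $\psi(x)=\log(x/(1-x))$, applied entrywise to matrices. The skew-symmetric matrix $Z=\psi(P)$ has rank at most $r\le n$. Put
\[
\Pmin=\min_{i\ne j}P_{ij},\qquad \Delta=\min_{i\neq j}|Z_{ij}|>0,\qquad \ell=5\log n+\log 2 .
\]
We call $P$ \emph{transitive} if $P_{ij}>1/2$ and $P_{jk}>1/2$ imply $P_{ik}>1/2$. For a ranking $\widehat\sigma$, $\dist(\widehat\sigma,P)$ is the fraction of pairs in which $\widehat\sigma$ places the less likely winner first. The \emph{Copeland ranking} of $P$ sorts the responses by decreasing $\#\{j\ne i:P_{ij}>1/2\}$, with a fixed rule for ties.

For a matrix $B$, let $\sigma_k(B)$ be its $k$th singular value (zero if $k>n$) and $\norm{B}_2=\sigma_1(B)$. Let $\norm{B}_\infty$ be the largest absolute entry and $\norm{B}_{2,\infty}$ the largest Euclidean norm of a row. Let $\norm{B}_0$ be the largest number of nonzero entries in a row or column, and $\lnorm{B}$ the largest sum of absolute values in a row or column. Then
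\begin{equation}\label{eq:norms}
\norm{B}_2\le\lnorm{B}\le\norm{B}_0\norm{B}_\infty,
\qquad \norm{BV}_{2,\infty}\le\lnorm{B}\,\norm{V}_{2,\infty}.
\end{equation}
The first inequality follows from $|x_iy_j|\le(x_i^2+y_j^2)/2$, and the other two are immediate. We also use Weyl's inequality $|\sigma_k(B)-\sigma_k(B')|\le\norm{B-B'}_2$.

Let $\Pi$ be the orthogonal projection onto the column space of $Z$, which is also its row space. The matrix $Z$ is \emph{$\mu$-incoherent}, where $\mu\ge1$, if
\[
\norm{\Pi}_{2,\infty}\le\rho:=\mu\sqrt{r/n}.
\]
This is the usual bound on the rows of the singular vector matrices. It gives, for any $B$,
\begin{equation}\label{eq:inc}
\norm{\Pi B}_{2,\infty}\le\rho\norm{B}_2,\qquad \norm{\Pi B\Pi}_\infty\le\rho^2\norm{B}_2 .
\end{equation}

\subsection{Characterization of the Adversary}

Each pair is compared $K$ times independently. Let $\widetilde P$ be the matrix of honest win rates, with diagonal $1/2$, and let $N=\psi(\widetilde P)-Z$ be the skew-symmetric sampling noise.

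\begin{assumption}\label{ass:adv}
The matrix $Z$ is $\mu$-incoherent. The learner sees a preference matrix $\widehat P=\widetilde P+S$, where $\norm{S}_0\le d\le n/(512\mu^2r)$. The matrix $S$ is otherwise arbitrary and may depend on the samples.
\end{assumption}

Write $M=\psi(\widehat P)$ and let $\Omega$ be the support of $S$. We use the assumption only through
\[
M=Z+N\ \text{ outside }\Omega,\qquad d\rho^2\le 1/512,
\]
and the bound $d$ on each row and column of $\Omega$. Entries of $M$ in $\Omega$ may even be infinite. The following observation shows that the original statement needs one more hypothesis.

\begin{claim}[\textbf{Transitivity cannot be dropped}]\label{claim:cyc}
For every odd $n\ge3$ there is a $P$ with $r=2$, $\mu=1$ and $\Delta>0$ such that $\dist(\widehat\sigma,P)>1/12$ for every ranking $\widehat\sigma$.
\end{claim}

Transitivity is implicit in \citet{nguyen}. Their factor $1+\gamma$ comes from an inequality of \citet{rajkumar} that they quote for transitive matrices only.

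\subsection{Solution Approach}

It is enough to estimate each entry of $Z$ with error less than $\Delta$, since all signs are then correct. We measure the noise by
\[
\nu=\max\bigl\{\norm{N}_\infty,\ \rho\norm{N}_{2,\infty},\ \rho^2\norm{N}_2\bigr\}.
\]
We have $\norm{N}_\infty\le\norm{N}_{2,\infty}\le\norm{N}_2$ and $\rho\le\mu$. Also $\norm{N}_{2,\infty}\le\sqrt n\norm{N}_\infty$ and $\norm{N}_2\le n\norm{N}_\infty$. Hence
\begin{equation}\label{eq:nu}
\nu\le\mu^2\norm{N}_2\qquad\text{and}\qquad\nu\le\mu^2r\norm{N}_\infty .
\end{equation}
We will show that RPCA attains entrywise error below $\delta$ once $\nu\le\delta/128$.

\section{Fully Observed and Adversarially Corrupted Setting}

\subsection{Algorithm}\label{sec:alg}

Given an estimate $X$ and a threshold $\zeta$, define the cleaned data by
\[
C_\zeta(X)_{ij}=\begin{cases}M_{ij}&\text{if }|M_{ij}-X_{ij}|\le\zeta,\\ X_{ij}&\text{otherwise.}\end{cases}
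\]
In the language of \citet{netrapalli}, this is $M$ minus the hard-thresholded residual.

\floatname{algorithm}{Procedure}
\begin{algorithm}[ht]
\caption{RPCA: alternating projections}\label{alg:rpca}
\begin{algorithmic}[1]
\REQUIRE $M$, rank $r$, degree $d$, parameter $\beta=4\rho^2$, tolerance $\delta>0$.
\STATE Let $\zeta_0\ge0$ be least such that each row and column of $M$ has at most $d$ entries of magnitude above $\zeta_0$.
\STATE $A\leftarrow C_{\zeta_0}(0)$ and $T\leftarrow\lceil\log_2(8\beta\sigma_1(A)/\delta)\rceil$.
\FOR{$k=1,\dots,r$}
\FOR{$t=0,\dots,T$}
\STATE $\theta\leftarrow\sigma_{k+1}(A)+2^{-t}\sigma_k(A)$ and $\zeta\leftarrow\beta\theta$.
\STATE $X\leftarrow$ a rank-$k$ truncated SVD of $A$.
\STATE If $\zeta<\delta$, \textbf{return} $X$. Otherwise $A\leftarrow C_\zeta(X)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Algorithm}
\begin{algorithm}[ht]
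\caption{RORATRON \citep{nguyen}}\label{alg:ror}
\begin{algorithmic}[1]
\STATE Form $\widehat P$ from the comparisons and set $M\leftarrow\psi(\widehat P)$.
\STATE Compute $X$ by Procedure~\ref{alg:rpca} and set $\overline P\leftarrow\psi^{-1}(X)$.
\RETURN the Copeland ranking $\widehat\sigma$ of $\overline P$.
\end{algorithmic}
\end{algorithm}

The stages, projections, thresholds and value of $\beta$ in Procedure~\ref{alg:rpca} are those of AltProj. \citet[Algorithm~RORATRON, Step~3]{nguyen} expressly allow any RPCA method here. The pseudocode of AltProj in arXiv:1410.7660 cannot be used verbatim, and we depart from it in two places.
\begin{enumerate}
\item \textbf{\textit{Starting:}} It starts from the threshold $\beta\sigma_1(M)$, which our adversary can make arbitrarily large or infinite. We start from the threshold that enforces the sparsity budget $d$, and we compute $T$ once. Any larger $T$ also works.
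\item \textbf{\textit{Stopping:}} Its exit test compares the tolerance with the $(k+1)$st singular value of a rank-$k$ iterate. That value is zero, so read literally the routine always exits at rank one. We compare the tolerance with the current threshold, at every step.
\end{enumerate}

\subsection{Analysis}

Two deterministic lemmas and one concentration bound lead to the theorem and answer Question~\ref{q:short}. All proofs are in Appendix~\ref{app}. The two deterministic lemmas hold under Assumption~\ref{ass:adv}.

\begin{lemma}[\textbf{Entrywise accuracy of the truncated SVD}]\label{lem:svd}
Let $A=Z+N+F$, $k\ge1$ and $\theta>0$ satisfy
\[
\sigma_{k+1}(A)\le\theta\le2\sigma_k(A),\qquad \lnorm{F}\le\theta/16,\qquad \nu\le\rho^2\theta/8 .
\]
Then $\norm{A-Z}_2\le\theta/4$, and every rank-$k$ truncated SVD $X$ of $A$ satisfies $\norm{X-Z}_\infty\le3\rho^2\theta$.
\end{lemma}

\begin{lemma}[\textbf{Recovery by alternating projections}]\label{lem:rpca}
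If $0<\delta\le\norm{Z}_\infty$ and $\nu\le\delta/128$, then Procedure~\ref{alg:rpca} returns a matrix $X$ with $\norm{X-Z}_\infty<\delta$.
\end{lemma}

\begin{lemma}[\textbf{Sampling error on the logit scale}]\label{lem:sample}
Let $\psi$ be $L$-Lipschitz on $[\Pmin/2,1-\Pmin/2]$. If $0<\eta\le\Delta/2$ and $K\ge L^2\ell/(2\eta^2)$, then $\norm{N}_\infty\le\eta$ with probability at least $1-n^{-3}$.
\end{lemma}

\begin{theorem}[\textbf{Ranking in low-rank models under adversarial corruption}]\label{thm:main}
Let Assumption~\ref{ass:adv} hold, and let $\psi$ be $L$-Lipschitz on $[\Pmin/2,1-\Pmin/2]$. Fix $0<\epsilon\le1$ and $\gamma\ge1$, and run Algorithm~\ref{alg:ror} with $\delta=\Delta\sqrt{\epsilon/(1+\gamma)}$. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $K\ge16384\,\mu^4(1+\gamma)L^2\log^2(n)\,(10\log n+2\log2)/(\epsilon\Delta^2)$ and $\norm{N}_2\le2\log(n)\norm{N}_\infty$;
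\item $K\ge8192\,\mu^4(1+\gamma)L^2n^2\,(5\log n+\log2)/(\epsilon\Delta^2)$;
\item $K\ge8192\,\mu^4(1+\gamma)L^2r^2\,(5\log n+\log2)/(\epsilon\Delta^2)$.
\end{enumerate}
Then, outside an event of probability at most $n^{-3}$, we have $\overline P_{ij}>1/2$ if and only if $P_{ij}>1/2$, for all $i\ne j$. Thus $\widehat\sigma$ is the Copeland ranking of $P$. If $P$ is transitive, then $\dist(\widehat\sigma,P)=0\le\epsilon$.
\end{theorem}

Cases (a) and (b) are conditions (5a) and (5b) of \citet[Theorem~1]{nguyen}, where $\gamma=5$ is the approximation factor of the Copeland procedure. The inequality $\norm{N}_2\le n\norm{N}_\infty$ that they attach to (5b) always holds. The inequality in (a) concerns the realized noise, so the assertion there is that the probability that it holds and recovery fails is at most $n^{-3}$.

\begin{remark}[\textbf{Sample size for exact recovery}]
The proof works for any $0<\delta\le\Delta$, with $\delta^2$ in place of $\epsilon\Delta^2/(1+\gamma)$. Thus $K\ge8192\mu^4r^2L^2\ell/\Delta^2$ already gives exact recovery, with no condition on the noise. This answers Question~\ref{q:more}.
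\end{remark}

\begin{remark}[\textbf{Running time}]
Forming $\widehat P$ takes $O(n^2K)$ operations. Procedure~\ref{alg:rpca} computes at most $r(T+1)$ truncated SVDs. Its initial matrix has norm at most $2\sigma_1(Z)$, so $T=O(\log(\mu^2r\norm{Z}_\infty/\delta))$.
\end{remark}

\begin{remark}[\textbf{Locating the corrupted pairs}]
The proof shows that $\norm{X-Z-N}_\infty\le\zeta<\delta$ at the final step. Hence every pair with $|M_{ij}-X_{ij}|>\delta$ is corrupted, and every pair whose logit was moved by more than $2\delta$ is detected in this way.
\end{remark}

In the BTL model $Z_{ij}=w_j-w_i$ for a score vector $w$. So $Z$ has rank two and $P$ is transitive, and the theorem specializes as follows.

\begin{corollary}[\textbf{BTL preferences}]
Let $P$ be a BTL matrix with distinct scores, let $Z$ be $\mu$-incoherent, and let $d\le n/(1024\mu^2)$. With the sample sizes and probability guarantee of Theorem~\ref{thm:main} for $r=2$, Algorithm~\ref{alg:ror} returns the true ranking.
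\end{corollary}

\section{Discussion}

\textbf{Intransitive preferences:} \citet{coppersmith} prove that sorting a tournament by wins misorders at most five times as many pairs as the best ranking. For intransitive $P$, Theorem~\ref{thm:main} therefore gives $\dist(\widehat\sigma,P)\le5\min_\sigma\dist(\sigma,P)$. Their result is used nowhere else in this paper.

\textbf{Scope of the guarantee:} As in the original proof, the solver's parameters are set using $\mu$ and $\Delta$, and the guarantee concerns the iteration rather than a global minimizer of the RPCA objective. We make no claim about iterating after the threshold falls below the tolerance, since honest entries may then be discarded. We do not treat the separate theorem of \citet{nguyen} on partially observed data.

\section{Conclusions}

The guarantee for \texttt{RORATRON} comes from two facts. A truncated SVD is entrywise accurate when the remaining corruption is small relative to the current threshold. Each cleaning step then shrinks the bound on that corruption at least as fast as the threshold can fall. Together they recover the orientation of every pair at the original sample sizes.

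\appendix
\section{Proofs}\label{app}

\subsection{Proof of Claim~\ref{claim:cyc}}
\begin{proof}
Take $Z_{ij}=\sin(2\pi(i-j)/n)$. Its column space is spanned by the orthogonal vectors $(\cos(2\pi i/n))_i$ and $(\sin(2\pi i/n))_i$, each of squared norm $n/2$. So $r=2$ and $\mu=1$, and $\Delta>0$ because $n$ is odd.

Every response is favored over exactly $(n-1)/2$ others, so there are $\binom n3-n\binom{(n-1)/2}{2}=n(n^2-1)/24$ cyclic triples. A ranking misorders a pair in each of them, and a pair lies in $n-2$ triples. Hence $\dist(\widehat\sigma,P)\ge(n+1)/(12(n-2))>1/12$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:svd}}
\begin{proof}
Put $E=N+F$ and $Q=I-\Pi$. Then $\norm{E}_2\le\theta/8+\theta/16\le\theta/4$. Write $X=U\Sigma V^\top$, so that $AV=U\Sigma$, $A^\top U=V\Sigma$ and $\norm{\Sigma^{-1}}_2\le2/\theta$. Define
\[
y=\max\{\norm{U}_{2,\infty},\norm{V}_{2,\infty}\},\qquad
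w=\max\{\norm{QU\Sigma}_{2,\infty},\norm{QV\Sigma}_{2,\infty}\}.
\]
Since $QZ=0$,
\[
U=\Pi U+(QU\Sigma)\Sigma^{-1},\qquad QU\Sigma=QEV=NV+FV-\Pi EV .
\]
The same identities hold with $U$ and $V$ exchanged and with $N,F,E$ transposed. Take row norms, using \eqref{eq:norms}, \eqref{eq:inc} and $\norm{N^\top}_{2,\infty}=\norm{N}_{2,\infty}\le\rho\theta/8$. This gives
\[
y\le\rho+\frac{2w}{\theta},\qquad w\le\frac{\rho\theta}{8}+\frac{\theta y}{16}+\frac{\rho\theta}{4}.
\]
Substituting the first inequality into the second yields $w\le7\rho\theta/16+w/8$. Thus $w\le\rho\theta/2$ and $y\le2\rho$.

Finally, $Z=\Pi Z\Pi$ and $X=\Pi X\Pi+\Pi XQ+QX$, so
\[
X-Z=\Pi(X-Z)\Pi+(\Pi U)(QV\Sigma)^\top+(QU\Sigma)V^\top .
\]
Here $\norm{X-Z}_2\le\sigma_{k+1}(A)+\norm{E}_2\le5\theta/4$. Apply \eqref{eq:inc} to the first term and Cauchy--Schwarz to the entries of the other two:
\[
\norm{X-Z}_\infty\le\tfrac54\rho^2\theta+\rho w+wy\le\left(\tfrac54+\tfrac12+1\right)\rho^2\theta\le3\rho^2\theta.\qedhere
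\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rpca}}
\begin{proof}
Write the current matrix as $A=Z+N+F$, and put $s=\sigma_1(Z)$. We show that at every step
\begin{equation}\label{eq:inv}
\lnorm{F}\le\theta/16\qquad\text{and}\qquad\zeta\ge\delta/4 .
\end{equation}

\emph{The first step.} By \eqref{eq:inc}, $\delta\le\norm{Z}_\infty\le\rho^2s$. Hence $\norm{N}_2\le s/128$ and $\norm{Z+N}_\infty\le2\rho^2s$. All entries of $M$ of magnitude above $2\rho^2s$ lie in $\Omega$, so $\norm{A}_\infty\le\zeta_0\le2\rho^2s$ and $\norm{F}_\infty\le4\rho^2s$. The matrix $F$ is supported on $\Omega$ together with the deleted entries, so $\norm{F}_0\le2d$. Therefore
\[
\lnorm{F}\le8d\rho^2s\le s/64,\qquad \theta\ge\sigma_1(A)\ge s-s/64-s/128\ge s/2 .
\]
This gives \eqref{eq:inv}, and it also shows that $2^T\ge4\beta s/\delta$.

\emph{Cleaning.} Suppose \eqref{eq:inv} holds at step $(k,t)$. Then $\nu\le\delta/128\le\zeta/32=\rho^2\theta/8$, and $\sigma_{k+1}(A)\le\theta\le2\sigma_k(A)$ by the definition of $\theta$. Lemma~\ref{lem:svd} gives
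\[
\norm{A-Z}_2\le\theta/4,\qquad\norm{X-Z}_\infty\le3\zeta/4,\qquad\text{and so}\qquad\norm{X-Z-N}_\infty\le\zeta .
\]
If $\zeta<\delta$, the procedure returns $X$ and we are done.

Otherwise $\zeta\ge\delta$. Write $A'=C_\zeta(X)=Z+N+F'$. Outside $\Omega$ the entry of $M=Z+N$ is kept, so $F'$ vanishes there. Everywhere $|A'_{ij}-X_{ij}|\le\zeta$, so $\norm{F'}_\infty\le2\zeta$. Hence
\[
\lnorm{F'}\le2d\zeta=8d\rho^2\theta\le\theta/64,\qquad\norm{A'-A}_2\le\theta/16+\theta/64\le\theta/8 .
\]
It remains to show that there is a next step and that its value $\theta'$ is at least $\theta/4$. Then \eqref{eq:inv} holds at that step, and since the loops are finite the procedure must return.

\emph{The threshold falls by a factor of at most four.} If $t<T$, Weyl's inequality gives
\[
\theta'=\sigma_{k+1}(A')+2^{-t-1}\sigma_k(A')\ge\theta/2-2\cdot\theta/8=\theta/4 .
\]
Now let $t=T$. From $\sigma_1(A)\le s+\theta/4\le s+\sigma_1(A)/2$ we get $\sigma_k(A)\le2s$. So $2^{-T}\sigma_k(A)\le\delta/(2\beta)\le\theta/2$, which means that $\sigma_{k+1}(A)\ge\theta/2$. Since $\sigma_{r+1}(A)\le\norm{A-Z}_2\le\theta/4$, we have $k<r$. The next step is therefore $(k+1,0)$, and $\theta'\ge\sigma_{k+1}(A')\ge\theta/2-\theta/8\ge\theta/4$.
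\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
We have $L\ge\psi'(\Pmin/2)\ge2/\Pmin$ and $1/\Pmin\ge e^\Delta\ge\Delta^2\ge4\eta^2$. Hence $K\Pmin\ge2\ell/(\Pmin\eta^2)\ge8\ell$. For $i\ne j$, the inequalities of Hoeffding and Chernoff give
\[
\Pr\bigl(|\widetilde P_{ij}-P_{ij}|>\eta/L\bigr)\le2e^{-2K\eta^2/L^2}\le n^{-5},\qquad
\Pr\bigl(\widetilde P_{ij}<P_{ij}/2\bigr)\le e^{-KP_{ij}/8}\le n^{-5}/2 .
\]
Sum the first bound over unordered pairs and the second over ordered pairs. The total is at most $n^{-3}$. If none of these events occurs, every $\widetilde P_{ij}$ lies in $[\Pmin/2,1-\Pmin/2]$, and the Lipschitz bound gives $|N_{ij}|\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $r\le n$, condition (b) implies (c). Take
\[
\eta=\frac{\delta}{256\mu^2\log n}\quad\text{in case (a)},\qquad
\eta=\frac{\delta}{128\mu^2r}\quad\text{in case (c)}.
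\]
In both cases $\eta\le\Delta/2$, and the hypothesis on $K$ is exactly $K\ge L^2\ell/(2\eta^2)$. By Lemma~\ref{lem:sample}, $\norm{N}_\infty\le\eta$ outside an event of probability at most $n^{-3}$. Then \eqref{eq:nu} gives $\nu\le\delta/128$, by its first inequality in case (a) and its second in case (c).

As $\delta\le\Delta\le\norm{Z}_\infty$, Lemma~\ref{lem:rpca} yields $\norm{X-Z}_\infty<\Delta$. So $X_{ij}$ and $Z_{ij}$ have the same sign for all $i\ne j$, and $\overline P$ and $P$ have the same Copeland ranking. If $P$ is transitive, the relation $P_{ij}>1/2$ is a total order, and its win counts from top to bottom are $n-1,\dots,0$. The Copeland ranking is this order, so $\dist(\widehat\sigma,P)=0$.
\end{proof}

\end{document}
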